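# Reconstructing Piecewise Smooth Shapes under Normal Noise of Almost Any Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm that recovers a shape from $n$ random samples displaced along its normals by up to a known distance $\delta$. The shape may be any finite union of compact $C^\infty$ patches of positive codimension in $\mathbb R^D$, and $\delta$ may exceed its diameter. The joint density of sampling and noise is unknown, Lipschitz, and positive at displacement $\delta$. Fix a shape, any $\delta$ outside a closed null set, and any $\alpha>0$. With probability approaching 1, the output points lie within $n^{-1+\alpha}$ of the shape and become dense in it at a polynomial rate. For plane networks whose arcs have distinct tangent lines wherever they meet, and almost every $\delta$, we compute a homeomorphic graph within Hausdorff distance $n^{-1+\alpha}$. The exponent 1 cannot be improved, exceptional amplitudes cannot be avoided, and $\delta$ cannot be left unknown.

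## 1 Introduction

In shape reconstruction, one is given $n$ points on or near an unknown curve or surface $F$ and must compute an approximation that converges to $F$. Most guarantees are phrased in terms of the local feature size or its minimum, the *reach*. They say nothing at a corner or a branching, where the reach is zero.

For noiseless curves this obstacle has been partly removed. The crust of Amenta, Bern, and Eppstein [5] was followed by algorithms for endpoints [11] and corners [14]. Aamari and Berenfeld [1] treat noiseless samples from unions of immersed manifolds. With noise, the topology of singular shapes can be recovered when the noise is small compared with their features [3, 8, 19]. The geometric error of such methods, like that of Dey and Goswami [10] for smooth surfaces, is governed by the noise amplitude.

Cheng, Funke, Golin, Kumar, Poon, and Ramos [9] showed that the error can tend to zero while the amplitude stays fixed. They displace each sample of a smooth closed curve uniformly along the normal, by at most $1/625$ of the reach, and obtain vertices within roughly $n^{-1/8}$ of the curve. They suggested that an amplitude below the reach is necessary. They also asked about corners, branchings, terminals, surfaces, and more general noise. Later work improved the rate for manifolds of dimension $j$, still below the reach. Genovese et al. [15] give $(\ln n/n)^{2/(2+j)}$, and Aizenbud and Sober [4] give roughly $n^{-k/(2k+j)}$ for $C^k$ manifolds sampled uniformly in a tube.

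Large noise has been studied when it is Gaussian and independent of the shape. Deconvolution then gives logarithmic rates [16]. Fefferman et al. [13] handle manifolds of positive reach that are suitably exposed on their convex hull, using exponentially many samples. Normal noise depends on the unknown shape, so it is not a convolution and these methods do not apply.

We show that neither positive reach nor small noise is needed. Our shapes are finite unions of $C^\infty$ patches, possibly of different dimensions, which may cross, touch, or overlap. We assume that the amplitude $\delta$ is known and that the unknown density is Lipschitz and positive at displacement $\delta$. For almost every $\delta$, however large, we compute points and normals with error $n^{-1+\alpha}$ that become dense in $F$. For polyhedra and polynomial patches, only finitely many amplitudes are excluded. For plane networks without tangential contacts, we recover the topology and attain Hausdorff error $n^{-1+\alpha}$, including at corners, branchings, and terminals. We know of no published method that converges on such shapes under normal noise of fixed amplitude. The guarantees are asymptotic for each fixed shape, so they are not minimax bounds like those of [15].

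The algorithm looks for two jumps of the sample density that face each other at distance $2\delta$. Several ingredients are classical. Opposite edges are paired in image analysis [12]. Smooth boundaries are located with polynomial pieces in [7, 18], which is where exponents near 1 come from. Recording a singularity together with its direction is the idea of the wavefront set [17]. Our main new observation is that, for almost every $\delta$, pairing rejects *all* the false singularities created by focal points, boundaries, and overlaps, without our having to classify them.

Sections 2 and 3 give the model and the algorithm. Section 4 states the results and outlines the analysis, and Section 5 collects basic lemmas. Sections 6–8 analyze the algorithm, Section 9 treats networks, and Section 10 completes the proofs. Section 11 lists what remains open.

## 2 Sampling and noise model

Let $D\ge2$ and $d=D-1$. A *patch* is a $C^\infty$ immersion into $\mathbb R^D$ of a compact manifold with corners of dimension at most $d$. Points, arcs, curved triangles, and closed surfaces are examples. A *shape* is a finite family of patches. We write $F$ both for the family and for the union of its images.

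Let $W$ be the set of pairs consisting of a parameter point of a patch and a normal vector there of length at most 1. For $w\in W$, let $y(w)\in F$ be the position and $v(w)$ the normal vector. The set $W$ is a compact $D$-dimensional manifold with corners, and we fix a Riemannian metric on it. Define
$$\Lambda=\{w\in W:\|v(w)\|=1\},\qquad E(w)=y(w)+\delta v(w).$$
We call $E(\Lambda)$ the *offset* of $F$. We call $F^\uparrow=\{(y(\lambda),v(\lambda)):\lambda\in\Lambda\}$, the set of points of $F$ with their unit normals, the *lift* of $F$.

The samples are independent, with distribution
$$P=E_*(a\,dw)+b(z)\,dz.$$
Here $a\ge0$ is a Lipschitz function on $W$ that is positive on $\Lambda$. The first term draws $w$ according to $a$ and reports $E(w)$. The function $b\ge0$ is Lipschitz with compact support in $\mathbb R^D$ and models outliers. The algorithm knows $\delta$ but nothing about $F$, $a$, or $b$.

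The noise may thus be asymmetric and may vary along the shape. For $C^\infty$ curves, the distribution in [9] is the case where $b=0$ and $a$ is inversely proportional to the local feature size.

## 3 Algorithm

Fix an integer $k\ge10D$ and put
$$h=n^{-1/(k+2D)},\qquad \epsilon=h^k,\qquad \eta=h^{1/k},\qquad \tau=\eta h^d.$$

A *probe* $(x,\omega,p)$ consists of a center $x$, a unit direction $\omega$, and a polynomial $p$. It carries orthonormal coordinates $(u,t)\in\mathbb R^d\times\mathbb R$ with origin $x$ and $t$-axis $\omega$. The polynomial $p(u)$ has only terms of degrees $2,\dots,2k$, and the coefficients of $u\mapsto p(hu)$ are at most $h^{3/2}$ in absolute value. The *slab* of the probe is
$$\{(u,t):\|u\|\le h,\ |t-p(u)|\le\epsilon\}.$$
It lies within $2h$ of $x$ when $n$ is large.

Fix a sufficiently differentiable piecewise polynomial $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let
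$$\Phi(u,t)=\psi(\|u\|/h)\,\psi\big((t-p(u))/\epsilon\big).$$
The *response* of the probe is $R=\int\partial_t\Phi\,dP$. It measures the drop in density across the slab. Let $\widehat R$ be the average of $\partial_t\Phi$ over the samples.

Let $Q=[-\ln n,\ln n]^D$. We use a grid of probes that approximates the center, the frame, and the coefficients of $p(h\,\cdot)$ of every probe centered in $Q$ to within $n^{-2}$. The grid includes $p=0$ for each of its centers and frames. It has $n^{O(1)}$ members for fixed $D$ and $k$.

PROBING: Compute $\widehat R$ for each grid probe. The probe *fires* if $|\widehat R|\ge\tau$.

PAIRING: A firing probe $(x,\omega,p)$ is *confirmed* if some firing probe $(x',\omega',p')$ satisfies $\|x'-(x-2\delta\omega)\|\le h$ and $\|\omega'+\omega\|\le h$.

SELECTION: Draw $\lceil\eta^{-5/2}\rceil$ independent uniform points of $Q$, called *anchors*. For each confirmed probe whose center is within $\eta^2$ of an anchor, output $(x-\delta\omega,\omega)$.

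The running time is polynomial in $n$. The additional steps for plane networks are given in Section 9.

## 4 Overview of analysis

**Main Theorem** *For every shape $F$ in $\mathbb R^D$ there is a closed null subset of $(0,\infty)$ such that the following holds for every $\delta$ outside it and all $a,b$ as in Section 2. Let $\alpha>0$ and $k\ge\max\{10D,6D/\alpha\}$. There is $c=c(D,k)>0$ such that, for sufficiently large $n$, with probability at least $1-n^{-c}$:*

- *Every output pair is within $n^{-1+\alpha}$ of the lift $F^\uparrow$.*
- *Every pair in $F^\uparrow$ is within $n^{-c}$ of an output pair.*

*If the patches are polynomial maps of simplices or boxes, the exceptional set is finite.*

A *network* is a shape in $\mathbb R^2$ made of arcs and closed curves, in which distinct parameter points with the same image have distinct tangent lines. Corners, crossings, terminals, and branchings of any degree are allowed.

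**Theorem 4.1** *Let $\alpha>0$. There is a polynomial-time algorithm with the following property. For every network $F$, almost every $\delta$, and all $a,b$ as in Section 2, it outputs with probability approaching 1 a plane straight-line graph homeomorphic to $F$ and within Hausdorff distance $n^{-1+\alpha}$ of $F$. Each edge makes an angle of at most $n^{-1/2+\alpha}$ with the tangents of the subarc it approximates.*

A jump in the density is not essential.

**Theorem 4.2** *Suppose instead that $a=(1-\|v\|^2)^\beta\tilde a$ for a known integer $\beta\ge1$, where $\tilde a$ and $b$ are $C^\infty$ and $\tilde a>0$ on $\Lambda$. A variant of the algorithm, with $k$ large enough, satisfies the Main Theorem with $n^{-1/(2\beta+1)+\alpha}$ in place of $n^{-1+\alpha}$ and with $c$ depending also on $\beta$.*

**Theorem 4.3** *The following hold even for circles and line segments in the plane, with uniform sampling and uniform noise.*

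*(i) No algorithm outputs a point within $1/(5n)$ of $F$ with probability approaching 1 for every $F$ and almost every $\delta$.*

*(ii) No algorithm converges to $F$ in Hausdorff distance for every $F$ and every $\delta$.*

*(iii) No algorithm that is not given $\delta$ converges for every $F$ and almost every $\delta$.*

The sample density jumps along the offset. It also jumps along the walls swept out by the normals at patch boundaries, and it is unbounded at focal points. Any of these can make a probe fire.

To tell them apart, imagine increasing $\delta$. The two ends of one normal segment separate at speed exactly 2, so they stay at distance $2\delta$. Any other two singularities that face each other separate more slowly, and can be at distance $2\delta$ only by accident. Sard's theorem makes this precise (Section 6).

For all other amplitudes, the response of a confirmed probe is a nonnegative integral over the offset, up to a negligible error (Section 7). Overlapping sheets therefore cannot cancel. A large response forces one sheet to stay in the slab over a substantial area, and a Remez inequality locates that sheet (Section 8). This last step fails near cusps and borders of the offset. The anchors are sparse enough to miss those places and dense enough to cover the rest.

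## 5 Notations and preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $F,\delta,a,b,k$, but not on $n$ or the probe. We always take $n$ sufficiently large. Put
$$\sigma=h^{k-4D},\qquad \rho=\eta^{1/(16d^2)}.$$
Then $1/n\ll\epsilon\ll\sigma\ll h\ll\eta^2$, and $n\epsilon=h^{-2D}$.

The manifold $W$ is partitioned into finitely many *strata*, namely the components of its interior and its open faces of all dimensions. A point $w$ is *critical for* a unit vector $\omega$ if $\omega\cdot dE$ vanishes on the tangent space of the stratum through $w$.

Fix smooth vector fields $\xi_1,\dots,\xi_N$ that span exactly this tangent space at every point. To obtain them, take in each chart $[0,\infty)^j\times\mathbb R^{D-j}$ the fields $w_i\partial_i$ for $i\le j$ and $\partial_i$ for $i>j$, and multiply by a partition of unity. The continuous function
$$\Gamma(w,\omega)=\Big(\sum_{i=1}^N(\omega\cdot\xi_iE(w))^2\Big)^{1/2}$$
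vanishes exactly when $w$ is critical for $\omega$.

For $\lambda\in\Lambda$, let $\bar\lambda$ be the same parameter point with the opposite normal. Let $\mu(\lambda)$ be the minimum of 1, the distance from $\lambda$ to $\partial\Lambda$, and the least singular value of $dE$ on $T_\lambda\Lambda$. The function $\mu$ is Lipschitz. In local coordinates on $\Lambda$, define
$$J(\lambda,\delta)=\det(\partial_1E,\dots,\partial_dE,v).$$

The next three lemmas are proved in the appendix.

**Lemma 5.1** *(i) We have $v\cdot dE=0$ on $T\Lambda$. Thus $\lambda$ and $\bar\lambda$ are critical for $v(\lambda)$, and $E(\lambda)-E(\bar\lambda)=2\delta v(\lambda)$.*

*(ii) For each $\lambda$, $J(\lambda,\cdot)$ is a nonzero polynomial of degree at most $d$.*

**Lemma 5.2** *Let $H(z,\delta)$ be a smooth function, where $z$ ranges over a manifold without boundary. The set of $\delta$ for which some $z$ satisfies $H=0$, $d_zH=0$, and $\partial_\delta H\ne0$ is null.*

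**Lemma 5.3** *Let $c_1>0$ be a sufficiently small constant. Suppose that $\mu(\lambda_0)\ge r>0$ and $v(\lambda_0)\cdot\omega\ge1/4$. Let $B\subset\Lambda$ be the ball of radius $c_1r$ about $\lambda_0$, and use coordinates $(u,t)$ with $t$-axis $\omega$. Then $u\circ E$ is injective on $B$, with singular values $\Omega(r)$, and its image contains a disk of radius $\Omega(r^2)$ about $u(E(\lambda_0))$. The set $E(B)$ is a graph $t=g(u)$ with upward unit normal $v$. For $1\le j\le2k+1$, the derivatives of $g$ of order $j$ are $O(r^{-2j})$.*

We also use the Remez inequality of Brudnyi and Ganzburg [6].

**Lemma 5.4** *Let $q$ be a polynomial of degree at most $m$ on $\mathbb R^d$, and let $U$ be a subset of positive volume of a ball $B$. Then*
$$\sup_B|q|\le\big(4d\operatorname{vol}B/\operatorname{vol}U\big)^m\sup_U|q|.$$

Finally, by equivalence of norms, a polynomial of bounded degree that is at most $M$ in absolute value on $\{\|u\|\le r\}$ has coefficients $O(Mr^{-j})$ in degree $j$.

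## 6 Regular amplitudes

We call $\delta$ *regular* if the following two conditions hold.

(R1) If $w_1,w_2$ are critical for $\omega$ and $E(w_1)-E(w_2)=2\delta\omega$, then $v(w_1)\cdot\omega>1/2$.

(R2) At each point of $\Lambda$, some derivative of $J(\cdot,\delta)$ of order between $0$ and $d$ is nonzero.

### 6.1 Almost every amplitude is regular

**Lemma 6.1** *The irregular amplitudes form a closed null subset of $(0,\infty)$. This set is finite if the patches are polynomial maps of simplices or boxes.*

*Proof.* Failure of either condition is a closed condition on $\delta$ and on a witness from a compact set. So the set is closed.

Suppose that $w_1,w_2,\omega$ violate (R1). On the product of the two strata, consider
$$H=\|E(w_1)-E(w_2)\|^2-4\delta^2.$$
At the witness, $H=0$. Its differential in $(w_1,w_2)$ is $4\delta\,\omega\cdot(dE(w_1)-dE(w_2))=0$. On the other hand,
$$\partial_\delta H=4\delta\big(\omega\cdot v(w_1)-\omega\cdot v(w_2)-2\big)\le-2\delta.$$
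There are finitely many pairs of strata, so Lemma 5.2 shows that these amplitudes form a null set.

Suppose that (R2) fails at $\lambda$. Work in one of finitely many charts, and extend $y$ and $v$ smoothly past its boundary. By Lemma 5.1(ii), some derivative $\partial_\lambda^I\partial_\delta^jJ$ with $|I|+j\le d$ is nonzero at $(\lambda,\delta)$. Choose one with $j$ minimal. Since (R2) fails, $j\ge1$. Put $H=\partial_\lambda^I\partial_\delta^{j-1}J$. Minimality gives $H=0$ and $d_\lambda H=0$, while $\partial_\delta H\ne0$. There are finitely many possible functions $H$, so Lemma 5.2 applies again.

For polynomial patches, $W$, its strata, and $E$ are semialgebraic, and the charts can be taken semialgebraic. By the Tarski–Seidenberg theorem, the irregular set is semialgebraic. Being null, it is finite. ◻

From now on, $\delta$ is regular.

**Lemma 6.2** *There is a constant $\gamma>0$ with the following property. If $\Gamma(w_1,\omega)\le2\gamma$, $\Gamma(w_2,\omega)\le2\gamma$, and $\|E(w_1)-E(w_2)-2\delta\omega\|\le\gamma$, then $v(w_1)\cdot\omega>1/2$.*

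*Proof.* Otherwise, counterexamples with $\gamma\to0$ have a limit point that violates (R1). ◻

### 6.2 Anchors

Let $Z=\{\lambda\in\Lambda:\mu(\lambda)\le\eta\}$.

**Lemma 6.3** *The following hold with probability $1-O(\eta^{1/2})$.*

*(i) No anchor is within $2\eta^2$ of $E(Z)$.*

*(ii) Every point of $\Lambda$ is within $2\rho$ of a point $\lambda$ such that $\lambda,\bar\lambda\notin Z$ and $E(\lambda)$ is within $\eta^2/2$ of an anchor.*

*Proof.* Cover $Z$ by balls of radius $O(\eta)$ of two kinds. There are $O(\eta^{-d})$ balls centered where the least singular value is at most $\eta$, and $O(\eta^{1-d})$ balls centered on $\partial\Lambda$. On each ball, $E$ differs from its linearization by $O(\eta^2)$.

For a ball of the first kind, the $2\eta^2$-neighborhood of its image fits in a box with $d-1$ sides $O(\eta)$ and two sides $O(\eta^2)$. For the second kind, it fits in a box with $d$ sides $O(\eta)$ and one side $O(\eta^2)$. The total volume is $O(\eta^3)$. Hence (i) fails with probability $O(\eta^{3-5/2})$.

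For (ii), cover $\Lambda$ by $O(\rho^{-d})$ balls of radius $\rho$, and consider one of them. By (R2), the function $J(\lambda,\delta)J(\bar\lambda,\delta)$ vanishes to order at most $2d$ at every point. By compactness, its Taylor polynomial of degree $2d$ at the center of the ball has a coefficient of size $\Omega(1)$.

The concentric ball of radius $\rho/2$ contains a coordinate cube of side $\Omega(\rho)$ at distance $\Omega(\rho)$ from $\partial\Lambda$. By Lemma 5.4 and equivalence of norms, the Taylor polynomial has size $\Omega(\rho^{2d})$ at some point $\lambda_0$ of this cube. The Taylor remainder is $O(\rho^{2d+1})$. Since $|J|$ is bounded by a constant times the least singular value, we get $\mu(\lambda_0),\mu(\bar\lambda_0)\ge r$, where $r$ is a constant multiple of $\rho^{2d}$. Note that $r\gg\eta$.

Let $B$ be the ball of Lemma 5.3 about $\lambda_0$, with $\omega=v(\lambda_0)$. For small $c_1$, all $\lambda\in B$ satisfy $\lambda,\bar\lambda\notin Z$. The set $E(B)$ contains a graph over a disk of radius $\Omega(r^2)$. So its $\eta^2/2$-neighborhood has volume $\Omega(\eta^2r^{2d})=\Omega(\eta^{9/4})$. The probability that this neighborhood contains no anchor is $\exp(-\Omega(\eta^{-1/4}/\ln^Dn))$. A union bound finishes the proof. ◻

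## 7 Responses of probes

For a given probe, let $A\subset W$ be the preimage of its slab under $E$. The probe is *quiet* if $\Gamma(w,\omega)>\gamma$ for all $w\in A$. It is *tame* if every $w\in A$ satisfies $\Gamma(w,\omega)>\gamma$ or $v(w)\cdot\omega>1/2$. Quiet probes are tame.

The sample density may be unbounded even in the slab of a tame probe. We therefore integrate by parts in $W$ rather than in $\mathbb R^D$.

**Lemma 7.1** *The slab of a tame probe has probability $O(\epsilon/h)$, and*
$$R=\int_\Lambda\vartheta(\lambda)\,\Phi(E(\lambda))\,d\lambda+O(\epsilon/h^2).\tag{1}$$
*Here $0\le\vartheta=O(1)$, $\vartheta=0$ where $v\cdot\omega\le1/4$, and $\vartheta=\Omega(1)$ where $v\cdot\omega\ge1/2$. For a quiet probe, $R=O(\epsilon/h^2)$.*

*Proof.* Let $\phi=(t-p(u))\circ E$ and $\chi=\psi(\|u\|/h)\circ E$. The bounds on $p$ show that, within distance $O(h)$ of $A$,
$$d\phi=\omega\cdot dE+O(h^{1/2}),\qquad \|d^2\phi\|=O(h^{-1/2}).\tag{2}$$

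Let $\xi_0$ be the radial vector field that dilates $v$, so that $\xi_0E=\delta v$. It points outward across $\Lambda$ and is tangent to the other boundary hypersurfaces of $W$. Let $\zeta$ be a fixed smooth function of $v\cdot\omega$, with values in $[0,1]$, that is 0 for $v\cdot\omega\le1/4$ and 1 for $v\cdot\omega\ge1/2$. For the statement about quiet probes, take $\zeta=0$ instead. Near $A$, define
$$V=\zeta\,\frac{\xi_0}{\xi_0\phi}+(1-\zeta)\,\frac{\sum_{i\ge1}(\xi_i\phi)\,\xi_i}{\sum_{i\ge1}(\xi_i\phi)^2}.$$
By (2), the first denominator is at least $\delta/8$ where $\zeta\ne0$. By (2) and tameness, the second is at least $\gamma^2/4$ where $\zeta\ne1$. Hence
$$V\phi=1,\qquad \|V\|=O(1),\qquad \operatorname{div}V=O(h^{-1/2}).$$

Cover $A$ by $O(h^{-D})$ coordinate cubes of side $h$, each meeting $A$. At a point of $A$, some partial derivative of $\phi$ has size $\Omega(1)$, because $V\phi=1$. By (2), it keeps this size throughout the cube. So the part of the cube where $|\phi|\le\epsilon$ has volume $O(\epsilon h^{D-1})$. It follows that $\operatorname{vol}A=O(\epsilon/h)$.

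We have $(\partial_t\Phi)\circ E=\chi\,V(\psi(\phi/\epsilon))$. Apply the divergence theorem to the Lipschitz field $a\chi\psi(\phi/\epsilon)V$, which is supported in $A$. Its only flux is through $\Lambda$. Writing $\mathbf n$ for the outward normal of $\Lambda$ in $W$, we get
$$\int_Wa\,(\partial_t\Phi)\circ E=\int_\Lambda\frac{a\,\zeta\,\langle\xi_0,\mathbf n\rangle}{\xi_0\phi}\,\Phi\circ E-\int_A\psi(\phi/\epsilon)\operatorname{div}(a\chi V).$$
The weight in the boundary integral has the stated properties on $A$, and its values elsewhere do not matter. The last integral is $O(\epsilon/h^2)$ because $\operatorname{div}(a\chi V)=O(1/h)$.

The outliers contribute $O(\epsilon h^d)$ to the probability of the slab, and $-\int\Phi\,\partial_tb=O(\epsilon h^d)$ to $R$. ◻

The proof for quiet probes works for any fixed Lipschitz weight in place of $a$. It only needs $\Gamma$ to be bounded below by a positive constant on the part of $A$ in the support of that weight. Note also that $\epsilon/h^2=o(\tau)$.

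**Lemma 7.2** *With probability $1-\exp(-n^{\Omega(1)})$, every grid probe whose slab has probability at most $\epsilon/(\eta h)$ satisfies $|\widehat R-R|\le\tau/2$. This includes all tame grid probes.*

*Proof.* The variable $\partial_t\Phi$ is $O(1/\epsilon)$ and has second moment $O(1/(\epsilon\eta h))$. By Bernstein's inequality, the bound fails with probability at most $2\exp(-\Omega(n\epsilon\eta h\tau^2))$. Here $n\epsilon\eta h\tau^2=\eta^3/h=n^{\Omega(1)}$. There are only $n^{O(1)}$ grid probes. ◻

Through Section 9, we assume that the events of Lemmas 6.3 and 7.2 occur.

**Lemma 7.3** *Every confirmed probe is tame.*

*Proof.* Let $(x',\omega',p')$ confirm $(x,\omega,p)$. By Lemmas 7.1 and 7.2, quiet probes do not fire. So some $w_2$ satisfies $\|E(w_2)-x'\|\le2h$ and $\Gamma(w_2,\omega')\le\gamma$. Then $\Gamma(w_2,\omega)\le\gamma+O(h)\le2\gamma$.

Let $w_1$ map into the slab of the first probe, with $\Gamma(w_1,\omega)\le\gamma$. We have $\|E(w_1)-E(w_2)-2\delta\omega\|\le5h\le\gamma$. Lemma 6.2 gives $v(w_1)\cdot\omega>1/2$. ◻

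## 8 Pointwise convergence

### 8.1 Accuracy

**Lemma 8.1** *Every output pair is within $\sigma$ of $F^\uparrow$.*

*Proof.* Let the pair come from the probe $(x,\omega,p)$. By Lemmas 7.3 and 7.2, the probe is tame and $|R|\ge\tau/2$. By (1), the set
$$A'=\{\lambda\in A\cap\Lambda:v(\lambda)\cdot\omega\ge1/4\}$$
has $d$-dimensional volume $\Omega(\tau)$. By Lemma 6.3(i), the distance from $x$ to $E(Z)$ exceeds $\eta^2>2h$. So $A'$ does not meet $Z$.

Cover $A'$ by $O(\eta^{-d})$ balls of radius $c_1\eta$ centered in $A'$. One of them, $B$, meets $A'$ in volume $\Omega(\tau\eta^d)$. By Lemma 5.3 with $r=\eta$, the set $E(B)$ is the graph of a function $g$ whose domain contains the disk $\{\|u\|\le h\}$. The subset $U=u(E(A'\cap B))$ of this disk has volume
$$\Omega(\tau\eta^{2d})=\Omega(\eta^{2d+1}h^d),$$
and $|g-p|\le\epsilon$ on $U$.

Let $q$ be the Taylor polynomial of $g$ at 0 of degree $2k$. On the disk,
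$$|g-q|=O\big((h/\eta^2)^{2k+1}\big)=o(\epsilon).\tag{3}$$
Lemma 5.4 now gives
$$\sup_{\|u\|\le h}|q-p|=O\big(\epsilon\,\eta^{-2k(2d+1)}\big)=O(\epsilon h^{-4d-2})=O(\sigma h^2).$$
Since $p$ has no constant or linear term, $|g(0)|$ and $\|\nabla g(0)\|$ are $O(\sigma h)$.

Let $\lambda\in B$ be the point with $u(E(\lambda))=0$. Then $\|E(\lambda)-x\|$ and $\|v(\lambda)-\omega\|$ are $O(\sigma h)$. Hence $y(\lambda)=E(\lambda)-\delta v(\lambda)$ is within $O(\sigma h)$ of $x-\delta\omega$. ◻

### 8.2 Coverage

**Lemma 8.2** *Every pair in $F^\uparrow$ is within $O(\rho)$ of an output pair.*

*Proof.* Let $\lambda$ be as in Lemma 6.3(ii). It suffices to find an output pair within $O(n^{-2})$ of $(y(\lambda),v(\lambda))$.

Use coordinates with origin $E(\lambda)$ and $t$-axis $v(\lambda)$. Lemma 5.3 with $r=\eta$ gives a graph $g$ with $g(0)=0$ and $\nabla g(0)=0$. Let $q$ be its Taylor polynomial of degree $2k$. The coefficients of $q(h\,\cdot)$ are $O((h/\eta^2)^2)=o(h^{3/2})$. So $(E(\lambda),v(\lambda),q)$ is a probe.

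Take a grid probe that approximates it. By Lemma 5.1(i), we may apply Lemma 6.2 with $w_2=\bar\lambda$, which shows that this probe is tame. By (3) and $n^{-2}=o(\epsilon)$, we have $\Phi\circ E=1$ and $v\cdot\omega\ge1/2$ on a ball of radius $\Omega(h)$ about $\lambda$. The integrand in (1) is nonnegative everywhere else, so $R=\Omega(h^d)\gg\tau$. Thus the probe fires.

The same argument at $\bar\lambda$ gives a second firing probe, which confirms the first. The center of the first is within $\eta^2$ of an anchor, so it yields the required output. ◻

## 9 Homeomorphism

In this section $F$ is a network. Put $\sigma_1=\sigma/h$ and $\rho_1=\rho\ln n$. We fit a curve to each patch, locate its endpoints, and join the curves. For the analysis, extend each arc smoothly a little beyond its endpoints.

### 9.1 Fitting the arcs

As in [20], lifting separates the crossings. Map a point $y$ with normal $(\cos\theta,\sin\theta)$ to $(y,\cos2\theta,\sin2\theta)\in\mathbb R^4$. By the definition of a network, the patches become disjoint embedded compact curves.

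ARC FITTING: Map the output pairs to $\mathbb R^4$ and choose a maximal $\rho_1$-separated subset, whose members we call *nodes*. Join two nodes if their distance is at most $3\rho_1$ and no third node is closer to both of them than they are to each other (compare [21]). Fix an integer $\ell$, independent of $n$, with $\rho_1^\ell\le\sigma$. For each edge, take $\ell$ consecutive nodes that include its ends. Interpolate their positions in the plane by a polynomial graph of degree $\ell-1$ over the estimated tangent at one end, and keep the part between the two ends. At the end of a path, continue the last polynomial for $2\rho_1$ beyond the last node.

We call the last polynomial piece, with this continuation, an *end piece*. Local polynomial fitting of nearly noiseless samples is standard [2].

**Lemma 9.1** *ARC FITTING produces one curve for each patch. It follows the patch, and its extension slightly beyond each endpoint, with errors $o(\sigma_1)$ in position and direction.*

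*Proof.* By Lemmas 8.1 and 8.2, the nodes are within $O(\sigma)$ of the lifted curves, and each point of these curves is within $(1+o(1))\rho_1$ of a node. At scale $\rho_1$, only one lifted arc is present near any node, and it is straight up to $O(\rho_1^2)$.

Consecutive nodes are therefore at distance between $\rho_1$ and $(2+o(1))\rho_1$. Any other nearby node lies beyond one of them, so they are joined. Two nonconsecutive nodes within $3\rho_1$ have a node between them that is closer to both, so they are not joined. This gives one path or cycle per patch. Each endpoint is within $(1+o(1))\rho_1$ of the last node of its path.

Since patches are immersions, consecutive interpolation abscissae differ by $\Theta(\rho_1)$. The ordinates have errors $O(\sigma)$. By Lagrange's formula and Taylor's theorem, the interpolant has error $O(\sigma+\rho_1^\ell)=O(\sigma)$ in value and $O(\sigma/\rho_1)$ in slope, within distance $O(\rho_1)$ of its nodes. Both are $o(\sigma_1)$. ◻

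### 9.2 Locating the endpoints

An endpoint creates a jump in the density along its normal line. Other endpoints on the same line may cancel this jump. However, they cannot cancel it both just before and just after distance $\delta$.

Let $\lambda_0\in\partial\Lambda$ have position $y_0$, normal $\nu_0$, and unit tangent $T_0$. Let $L$ be its normal line, and let $x_0=y_0+\delta\nu_0$.

**Lemma 9.2** *For almost every $\delta$, the following holds for each $\lambda_0\in\partial\Lambda$. Suppose that $E(w)=x_0$ and $w$ is critical for $T_0$. Then $w$ lies over an endpoint with normal line $L$, the map $dE(w)$ is invertible, and either $w=\lambda_0$ or $\|v(w)\|<1$.*

*Proof.* Write $w=(s,r)$ and $E=y(s)+\delta r\nu(s)$, where $s$ is arc length and $|r|\le1$. A parameter $s$ with normal line $L$ is a zero of $T_0\cdot(y(s)-y_0)$ with derivative $\pm1$. These parameters form a closed discrete set, so there are finitely many.

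Exclude every $\delta$ for which $x_0$ is the center of curvature at one of them. Also exclude every $\delta$ for which $x_0=y(s)\pm\delta\nu(s)$ at one of them with $(s,\pm1)\ne\lambda_0$. By the definition of a network, each such equation has at most one solution. So finitely many amplitudes are excluded.

Suppose that $T_0\cdot\nu(s)=0$. Then the normal line at $s$ is $L$. By the exclusions, $dE(w)$ is invertible, and $w=\lambda_0$ or $|r|<1$. Also $T_0\cdot\partial_sE\ne0$, so criticality forces $s$ to be an endpoint.

Suppose that $T_0\cdot\nu(s)\ne0$. Criticality forces $|r|=1$. On the stratum of $w$, the function $H=T_0\cdot(E-y_0)$ has $H=0$, $d_wH=0$, and $\partial_\delta H=\pm T_0\cdot\nu(s)\ne0$ at $w$. By Lemma 5.2, this happens only for a null set of amplitudes. ◻

We assume that $\delta$ has this property too.

TRIMMING: On each end piece, choose a continuous unit tangent $\hat T$ and unit normal $\hat\nu$, and take candidates $z$ at spacing $\sigma$. Accept $z$ if some firing probe with $p=0$ has direction within $\sigma_1$ of $\hat T(z)$ and center within $\sigma_1$ of one of the two points $z+(\delta\pm\eta)\hat\nu(z)$. Cut the curve at any accepted candidate.

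**Lemma 9.3** *On each end piece some candidate is accepted. Every accepted candidate is within $O(\sigma_1)$ of the true endpoint.*

*Proof.* Choose $\lambda_0$ and $T_0$ to match $\hat\nu$ and $\hat T$. The centers and directions of the relevant probes tend to $x_0$ and $T_0$.

Let $w_0=\lambda_0,w_1,\dots,w_m$ be the points described in Lemma 9.2. Using fixed cutoff functions, write $a=a_*+a_0+\dots+a_m$. Here $a_*$ vanishes near every $w_j$, and $a_j$ is supported in a small neighborhood of $w_j$ on which $E$ is a diffeomorphism. By compactness, the relevant probes are quiet for the weight $a_*$, with a suitable constant in place of $\gamma$. So $a_*$ and $b$ contribute $O(\epsilon/h^2)$ to each response and $O(\epsilon/h)$ to the probability of each slab.

The remaining terms have a bounded density near $x_0$, so Lemma 7.2 applies to all these probes. For $j\ge1$, the density from $a_j$ is Lipschitz on one side of $L$ and zero on the other. Extend $E$ past $\lambda_0=(s_0,1)$ to obtain coordinates $(s,r)$ near $x_0$, in which $L$ is $\{s=s_0\}$. The density from $a_0$ is Lipschitz and positive on one quadrant bounded by $s=s_0$ and $r=1$, and is zero outside it.

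Let a candidate $z$ be within $o(\sigma_1)$ of $y(s)$. Its slabs lie within $O(\sigma_1)$ of the normal line at $s$, at distance $\delta\pm\eta+O(h)$ from $y(s)$. Since $h\ll\eta$, they miss the curve $r=1$. Let $\Delta$ denote the jump of the bounded density across $L$ in the direction $T_0$. Integration by parts gives
$$R=-(\omega\cdot T_0)\int_L\Delta\,\Phi+O(\epsilon/h^2).$$
Hence the slab of a firing probe meets $L$. This implies $|s-s_0|=O(\sigma_1)$.

Finally, take grid probes with $p=0$ that approximate the direction $T_0$ and the centers $x_0\pm\eta\nu_0$. Both are examined for the candidate nearest to $y_0$, and both have $\int_L\Phi=\Omega(h)$. On the outer slab, $\Delta=\Delta_1+O(\eta)$ for a constant $\Delta_1$. On the inner slab, $\Delta=\Delta_1+\Delta_0+O(\eta)$, where the constant $\Delta_0\ne0$ comes from $a_0$. So one of the two responses has size $\Omega(h)\gg\tau$, and that probe fires. ◻

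### 9.3 Joining the curves

JOINING: Put $r_1=\sqrt{\sigma_1}$. Replace each trimmed curve by an inscribed polygonal curve with the same ends and edge lengths $\Theta(r_1)$. Mark all ends and all intersections of nonadjacent edges. Group marks that are within $r_1$ of each other, and choose one mark in each group. Delete everything inside the disk of radius $r_1$ about that mark, and connect the loose ends to its center.

**Lemma 9.4** *The resulting graph is homeomorphic to $F$. Its Hausdorff error is $O(\sigma_1)$, and the angular error of each edge is $O(r_1)$.*

*Proof.* By Lemmas 9.1 and 9.3, the polygonal curves follow the patches with errors $O(\sigma_1)$ in position and $O(r_1)$ in direction.

Call a point of $F$ *special* if it is an endpoint or has several preimages. Since tangent lines at a common point are distinct, there are finitely many special points. Near each one, $F$ is a star of half-arcs with distinct directions.

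A polygonal curve does not intersect itself along a single local branch. Two different branches come within $O(\sigma_1)$ of each other only within $O(\sigma_1)$ of a special point. So every mark is within $O(\sigma_1)$ of a special point. Conversely, each special point has a mark that close, because ends are marked and transversal crossings persist. Thus the groups correspond bijectively to the special points.

The approximation of each half-arc leaves the corresponding disk exactly once, and different half-arcs leave at different points. No intersections remain outside the disks. After the stars are inserted, the graph is therefore embedded and has the same arcs and incidences as $F$.

Each new segment has length $r_1$ and has both ends within $O(\sigma_1)$ of one half-arc. Its position error is $O(\sigma_1+r_1^2)=O(\sigma_1)$, and its angular error is $O(\sigma_1/r_1+r_1)=O(r_1)$. ◻

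## 10 Finale

*Proof of the Main Theorem.* Take the exceptional set of Lemma 6.1. The events of Lemmas 6.3 and 7.2 occur with probability $1-O(\eta^{1/2})$. Lemma 8.1 gives the first assertion, since
$$\sigma=n^{-1+6D/(k+2D)}\le n^{-1+\alpha}.$$
Lemma 8.2 gives the second, with $c=1/(17d^2k(k+2D))$. For this $c$, the failure probability is less than $n^{-c}$. ◻

*Proof of Theorem 4.1.* Exclude the null sets of Lemmas 6.1 and 9.2. We have $\sigma_1=n^{-1+13/(k+4)}$. Take $k\ge\max\{20,13/\alpha\}$ and apply Lemma 9.4. ◻

*Proof of Theorem 4.2.* Use $\partial_t^{\beta+1}\Phi$ in place of $\partial_t\Phi$. Take $k\ge10D+\beta$ and $h=n^{-1/((2\beta+1)k+2D)}$, and define the other parameters from $h$ as before.

In the proof of Lemma 7.1, we now have $(\partial_t^{\beta+1}\Phi)\circ E=\chi V^{\beta+1}(\psi(\phi/\epsilon))$. Put $\mathcal Lf=-\operatorname{div}(fV)$ and integrate by parts $\beta+1$ times. For $j<\beta$, the function $\mathcal L^j(a\chi)$ vanishes on $\Lambda$, so only the last step produces a boundary term. On $\Lambda$ we have $V(1-\|v\|^2)=-2\zeta/\xi_0\phi$, and hence
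$$\mathcal L^\beta(a\chi)=\beta!\,(2\zeta/\xi_0\phi)^\beta\,\tilde a\chi.$$
The derivatives of $V$ and $\chi$ of order $j$ are $O(h^{-j})$, so $\mathcal L^{\beta+1}(a\chi)=O(h^{-\beta-1})$. Thus Lemma 7.1 holds with a weight having the same properties and with error $O(\epsilon h^{-\beta-2})=o(\tau)$. The smooth outlier term still contributes $O(\epsilon h^d)$.

In Lemma 7.2, the variable is $O(\epsilon^{-\beta-1})$ and its second moment is $O(\epsilon^{-2\beta-1}/(\eta h))$. Since $n\epsilon^{2\beta+1}=h^{-2D}$, the probability bound is unchanged. Lemmas 7.3, 8.1, and 8.2 follow as before. The accuracy is $\sigma=n^{-(k-4D)/((2\beta+1)k+2D)}$, which is at most $n^{-1/(2\beta+1)+\alpha}$ for large $k$. ◻

*Proof of Theorem 4.3.* For (i), take circles about the origin of radius $r\in[2,3]$, with $\delta\in[1/2,1]$. A sample has a uniform angle and an independent modulus that is uniform on $[r-\delta,r+\delta]$. So the laws of $n$ samples for the radii $r$ and $r+1/(2n)$ are at total variation distance at most $1/2$. No point is within $1/(5n)$ of both circles, so the two success probabilities add up to at most $3/2$. The average success probability over $(r,\delta)$ is therefore at most $3/4+o(1)$. If the success probability tended to 1 for every $r$ and almost every $\delta$, dominated convergence would make this average tend to 1.

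For (ii) and (iii), consider the uniform distribution on $[-s,s]\times[-t,t]$. It arises from the horizontal segment of half-length $s$ with amplitude $t$, and from the vertical segment of half-length $t$ with amplitude $s$. Taking $s=t$ proves (ii). By Fubini's theorem, an algorithm as in (iii) would converge to both segments for almost every $(s,t)$, which is impossible. ◻

## 11 Conclusion

For piecewise $C^\infty$ shapes and the normal noise of Section 2, the local feature size places no limit on the noise that can be removed. Once the amplitude is known and avoids a null set, the samples can be converted into almost noiseless points with normals. In the plane, this leads to faithful reconstruction of networks with the best possible exponent.

The result has limits. The required sample size depends on the shape, the densities, and the amplitude, and the exponent in the running time is large. For shapes other than plane networks, the bound $n^{-1+\alpha}$ is one-sided, and we prove only $n^{-c}$ for the Hausdorff distance. We leave open whether piecewise smooth surfaces can be reconstructed homeomorphically at the optimal rate. Gaussian displacement along the normals also remains open, since it creates no singular offset for a probe to detect.

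## Appendix

### Proof of Lemma 5.1

We have $v\cdot dy=0$ because $v$ is normal, and $v\cdot dv=0$ on $T\Lambda$ because $\|v\|=1$. The stratum through a point of $\Lambda$ lies in $\Lambda$. This proves (i).

For (ii), regard $X=dy$ and $Y=dv$ as $d\times d$ matrices from $T_\lambda\Lambda$ to $v^\perp$. Then $J=\pm\det(X+\delta Y)$, which has degree at most $d$ in $\delta$. Differentiating $v\cdot dy=0$ shows that $X^TY$ is symmetric. Since the patch is an immersion, $X$ and $Y$ have no common null vector. Therefore
$$(X+iY)^*(X+iY)=X^TX+Y^TY$$
is positive definite, and the polynomial does not vanish at $\delta=i$. ◻

### Proof of Lemma 5.2

Near a point where $H=0$ and $\partial_\delta H\ne0$, the zero set is a smooth graph $\delta=g(z)$. Countably many such graphs cover all these points. Where also $d_zH=0$, we have $dg=0$, so $\delta$ is a critical value of $g$. Sard's theorem applies. ◻

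### Proof of Lemma 5.3

By Lemma 5.1(i), $dE$ maps $T_{\lambda_0}\Lambda$ onto $v(\lambda_0)^\perp$. Projection along $\omega$ multiplies lengths in this hyperplane by at least $v(\lambda_0)\cdot\omega\ge1/4$. So the differential of $f=u\circ E$ at $\lambda_0$ has singular values at least $r/4$.

The second derivatives of $f$ are bounded. For small $c_1$, the ball $B$ misses $\partial\Lambda$, and in a chart $df$ varies on $B$ by at most half of its least singular value at $\lambda_0$. The quantitative inverse function theorem gives injectivity, the bound on singular values, and a disk of radius $\Omega(r^2)$ in the image.

By induction, a derivative of $f^{-1}$ of order $j$ is a sum of products of bounded derivatives of $f$ and at most $2j-1$ factors $(df)^{-1}$. The chain rule then bounds the derivatives of $g=t\circ E\circ f^{-1}$ of order $j$ by $O(r^{-2j})$. Finally, $v$ is normal to the graph by Lemma 5.1(i), and $v\cdot\omega>0$ on $B$ for small $c_1$. ◻
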